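\documentclass[12pt]{article}
\usepackage[small]{titlesec}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Mod}{\mathsf{M}}
\newcommand{\Jack}{\mathsf{Jack}}
\newcommand{\Indc}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}

\begin{document}
\title{How Fast Can an Unbiased Monte Carlo Estimator Finish?\\ Completion Times for SDEs of Finite Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When copies of a Monte Carlo estimator run in parallel, the answer is ready once the slowest copy stops. We study how small this completion time can be for the expected payoff of a possibly degenerate stochastic differential equation. Suppose the drift and payoff are bounded with $s$ bounded derivatives, the diffusion coefficient is bounded with $s+1$, and let $\beta=s(s+1)$. In any fixed dimension, we construct an unbiased estimator whose copies reach root mean squared error $\epsilon$ with expected total cost $O(\epsilon^{-2})$ and expected completion time $O(\epsilon^{-2/\beta}\log^4(1/\epsilon))$ in the real-number model. It rests on a multilevel hierarchy whose weak order $s(s+1)/2$ is quadratic in the smoothness. With at least four state and three noise dimensions, the exponent $2/\beta$ is optimal for averages of polynomially many independent copies of any algorithm, biased or not. In those dimensions, every scheme that simply evaluates the payoff at a simulated state has weak order at most $s+1$, and so is polynomially slower when $s\ge3$. As the state dimension grows, $2/\beta$ is also the limiting exponent for polynomially many non-communicating processors whose results may be combined arbitrarily. The constants are large, and we make no claim of practical efficiency.
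\end{abstract}

\section{Introduction}

Unbiased estimators appeal to users of parallel machines because one can run a copy on each processor and average the results. Their running times are random, however, and the user has to wait for the last copy. \citet{WBG} proposed comparing biased and unbiased methods by this \emph{completion time}. They considered a multilevel Monte Carlo hierarchy \citep{Giles} with bias, variance and cost exponents $\alpha,\beta,\gamma$, where $\beta>\gamma$. The unbiased estimator of \citet{RG}, with the usual level distribution, then reaches error $\epsilon$ in time roughly $\epsilon^{-4\gamma/(\beta+\gamma)}$. A truncated, biased version finishes sooner, in time $\epsilon^{-\gamma/\alpha}$. For a stochastic differential equation (SDE) discretized to order one, these times are $\epsilon^{-4/3}$ and $\epsilon^{-1}$.

That comparison takes the hierarchy as given. It leaves open how fast \emph{any} estimator can finish on the underlying problem, and whether unbiased estimators are really at a disadvantage. We answer both questions for the standard application of multilevel methods, the computation of $\bE[f(X_1)]$ for an SDE with drift $b$ and diffusion coefficient $\sigma$.

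Let $s\ge1$ be an integer. Assume that $b,f$ are bounded with $s$ bounded derivatives and that $\sigma$ is bounded with $s+1$. We assume no ellipticity. Our main result is an unbiased estimator with the canonical total cost $O(\epsilon^{-2})$ and, up to logarithmic factors, completion time
\[
\epsilon^{-2/(s(s+1))}.
\]
We complement it with three lower bounds. They hold when the state dimension is $d\ge4$ and the noise dimension is $m\ge3$.
\begin{itemize}
\item No average of polynomially many independent copies of an algorithm has a better exponent, even if bias is allowed. Unbiasedness therefore costs at most logarithmic factors.
\item Polynomially many processors may run different programs, share random numbers, and send everything they learn to a final aggregator. If they do not communicate during the run, their gain in the exponent vanishes as $d\to\infty$.
\item A conventional scheme, which simulates a state and evaluates $f$ there, needs time of order at least $\epsilon^{-1/(s+1)}$. For $s\ge3$, the unbiased estimator is polynomially faster than all such schemes.
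\end{itemize}
As an illustration, suppose $b,\sigma,f$ all have four bounded derivatives, a textbook hypothesis for weak order one of the Euler scheme. Our result with $s=3$ gives weak order six and completion time about $\epsilon^{-1/6}$.

The quadratic exponent arises because smoothness can be used twice. First, $n$ evaluations locate the solution path to within $\delta=n^{-(s+1)/2}$. Second, polynomial models of $b,\sigma,f$ centred on this pilot path have error $\delta^s$ along the solution. The resulting surrogate equation has $n^{s+1}$ pieces, far too many to compute. We show that about $n\log n$ randomly chosen pieces suffice, once a jackknife removes the bias caused by sampling them. The variance between consecutive levels then has order $\delta^{2s}=n^{-s(s+1)}$.

To our knowledge, the orders previously obtained for degenerate equations grow at most linearly with the number of derivatives. This applies to It\^o--Taylor schemes \citep{KP}, to extrapolation \citep{TT}, and to random grids \citep{AB}. Unbiased estimators that avoid discretization \citep{AK,HTT} rely on nondegenerate noise. Exact samplers for other coefficient classes are developed by \citet{BZ} and \citet{BJL}.

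Several ingredients are borrowed. Our pilot extends the randomized Milstein method of \citet{KW}; see \citet{HM} for ordinary differential equations. Expanding around a pilot and estimating the expansion without bias is a known technique for smooth statistical functionals \citep{Robins,Kol}. The dyadic sum of local expansions follows the sewing construction of \citet{Gub}. We also use the generalized jackknife \citep{SGO}, a higher-order form of the antithetic difference in \citet{BG}, and telescoping in two indices \citep{HNT}. The lower bounds use the classical devices of random bumps and Bhattacharyya's inequality.

Section \ref{sec:cost} sets up the problem and states the upper bound. Section \ref{sec:unbiased} constructs the estimator, and Section \ref{sec:biased} proves the lower bounds. Section \ref{sec:disc} concludes. An appendix supplies a sampling subroutine.

\section{Cost analysis}\label{sec:cost}

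\subsection{Problem formulation}\label{sec:model}

Let $W$ be an $m$-dimensional Brownian motion and let $X$ solve
\[
\diff X_t=b(X_t)\,\diff t+\sigma(X_t)\,\diff W_t,\qquad X_0=0\in\bR^d .
\]
We want to estimate $\mu=\bE[f(X_1)]$.

\begin{definition}
For an integer $r\ge1$ and $L\ge1$, let $\mathcal B^r(L)$ consist of the functions on $\bR^d$ whose partial derivatives of orders $0,\dots,r-1$ are, entry by entry, bounded by $L$ and $L$-Lipschitz. Let $\calF_s(L)$ be the class of instances $(b,\sigma,f)$ with $b,f\in\mathcal B^s(L)$ and $\sigma\in\mathcal B^{s+1}(L)$.
\end{definition}

The extra derivative on $\sigma$ makes the class the same, up to the value of $L$, in It\^o and Stratonovich form. Throughout,
\[
\beta=s(s+1).
\]

An algorithm $\calA$ learns about the instance through queries. A query at $x$ returns $b(x),\sigma(x),f(x)$. The cost $C(\calA)$ counts queries, uniform random numbers, and operations on real numbers (arithmetic, comparisons, integer parts and square roots). The program may contain finitely many real constants that depend on $s,d,m$. In the lower bounds we count only queries, and we let a query return derivatives as well.

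If $N$ processors incur costs $C_1,\dots,C_N$, the \emph{total cost} is $\bE[\sum_iC_i]$ and the \emph{completion time} is $\bE[\max_iC_i]$. As in \citet{WBG}, combining the results is not charged. We write $\|\cdot\|_p$ for the $L^p(\bP)$ norm. Constants in $\lesssim$ may depend on $s,d,m,L$ and on the order of the moment or derivative being bounded.

\subsection{The unbiased algorithm}

\begin{theorem}\label{thm:main}
For all integers $s,d,m\ge1$ there is an algorithm $\calA$ whose output $Z$ satisfies, for every $L$ and uniformly on $\calF_s(L)$,
\[
\bE[Z]=\mu,\qquad \bE[Z^2]\lesssim1,\qquad \bP[C(\calA)>t]\lesssim t^{-\beta}(\log t)^{3\beta+2}\quad(t\ge2).
\]
Consequently, the average of $O(\epsilon^{-2})$ independent copies has mean squared error (MSE) at most $\epsilon^2$, total cost $O(\epsilon^{-2})$, and completion time $O(\epsilon^{-2/\beta}\log^4(1/\epsilon))$.
\end{theorem}

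This follows from the next result, which is proved in Section \ref{sec:unbiased}.

\begin{theorem}\label{thm:hier}
One can generate random variables $\Delta_0,\Delta_1,\dots$, by a procedure that depends only on $s,d,m$, such that on $\calF_s(L)$
\[
\sum_{k\ge0}\bE[\Delta_k]=\mu,\qquad \|\Delta_k\|_2\lesssim2^{-\beta k/2},\qquad \|C(\Delta_k)\|_{\beta+1}\lesssim(k+1)^32^k .
\]
\end{theorem}

In multilevel notation, the hierarchy has variance exponent $s(s+1)$, weak order $\alpha=s(s+1)/2$, and $\gamma=1$ up to logarithms.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Use the single-term estimator of \citet{RG}: draw $k$ with probability $p_k\propto(k+1)^22^{-\beta k}$ and return $Z=\Delta_k/p_k$. Then $\bE[Z^2]\lesssim\sum_k(k+1)^{-2}$ and $\bE[Z]=\mu$.

Let $k_t$ be the largest $k$ with $(k+1)^32^k\le t$. Markov's inequality gives
\[
\bP[C(\calA)>t]\lesssim\sum_{k\le k_t}p_k2^{-(\beta+1)(k_t-k)}+\sum_{k>k_t}p_k\lesssim p_{k_t}\lesssim t^{-\beta}(\log t)^{3\beta+2}.
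\]
Since $\beta\ge2$, the expected cost is finite. For $N\ge3$ copies put $t_0=N^{1/\beta}(\log N)^{3+2/\beta}$. The completion time is at most $t_0+N\int_{t_0}^\infty\bP[C(\calA)>t]\,\diff t\lesssim t_0$.
\end{proof}

\section{Analysis of the unbiased algorithm}\label{sec:unbiased}

Fix
\[
K=2\beta+3,\qquad\kappa=K+2 .
\]
A \emph{field} $A=(A^0,A^1)$ consists of a drift and a diffusion coefficient. We write $A\,\diff\bar W=A^0\diff t+A^1\diff W$ and $a=(b,\sigma)$. The norm $\|\cdot\|_{C^q}$ refers to derivatives in the state variable, and $e^*=\sup_{t\le1}|e_t|$. All auxiliary uniform variables are independent of $W$ and are placed in the initial $\sigma$-field. Moments have order $p\ge2$.

\subsection{Three tools}

The Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}\label{eq:bdg}
\Big\|\Big(\int_0^\cdot g_t\,\diff\bar W_t\Big)^*\Big\|_p\lesssim\int_0^1\|g^0_t\|_p\,\diff t+\Big(\int_0^1\|g^1_t\|_p^2\,\diff t\Big)^{1/2}.
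\end{equation}
For $n$ martingale differences in a Euclidean space of any dimension, they give
\begin{equation}\label{eq:mart}
\Big\|\max_k\Big|\sum_{j\le k}\xi_j\Big|\Big\|_p\lesssim\sqrt n\,\max_k\|\xi_k\|_p .
\end{equation}
Also, $\|\max_k|\xi_k|\|_p\le\sqrt n\max_k\|\xi_k\|_p$ for any $n$ random variables.

\begin{lemma}[Stability]\label{lem:stab}
Let $e_t=B_t+\int_0^tg_u\,\diff\bar W_u$ be adapted and c\`adl\`ag with $\|e^*\|_p<\infty$. Suppose $|g_t|\le\Lambda(t)|e_t|$, where $\Lambda$ is deterministic and $\int_0^1\Lambda^2\lesssim1$. Then $\|e^*\|_p\lesssim\|B^*\|_p$.
\end{lemma}

\begin{proof}
By \eqref{eq:bdg}, $v(t)=\|\sup_{u\le t}|e_u|\|_p^2$ satisfies $v(t)\lesssim\|B^*\|_p^2+\int_0^t\Lambda^2v$. Apply Gronwall's inequality.
\end{proof}

For a smooth autonomous field $A$, let $\Phi^A_{u,t}(x)$ be the It\^o--Taylor step from $x$ over $[u,t]$ that keeps all iterated integrals of $(t,W)$ of length at most $\kappa$.

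\begin{lemma}[Local error]\label{lem:IT}
Suppose $\|A\|_{C^q}\lesssim\Lambda$ for every $q$, where $\Lambda\ge1$ and $\Lambda^2(t-u)\lesssim1$. Then $\Phi^A_{u,t}(x)$ differs from the exact solution by $\lesssim(\Lambda^2(t-u))^{(\kappa+1)/2}$ in $L^p$.
\end{lemma}

\begin{proof}
The remainder is a finite sum of iterated integrals of length $\kappa+1$ \citep[Theorem 5.5.1]{KP}. A term with $j$ time integrations has an integrand of size $\lesssim\Lambda^{\kappa+1+j}$. By \eqref{eq:bdg}, its norm is $\lesssim(\Lambda^2(t-u))^{(\kappa+1+j)/2}$.
\end{proof}

We apply this lemma conditionally, when $A$ and $x$ are known at time $u$.

For $g\in\mathcal B^r(L)$ with $r\in\{s,s+1\}$, define the \emph{local model} with centre $z$ and spacing $\eta\in(0,1]$ by
\[
\Mod_{z,\eta}g(x)=\frac{1}{1+|x-z|^{2s+2}}\sum_{|\alpha|<r}\frac{\nabla_\eta^\alpha g(z)}{\alpha!\,\eta^{|\alpha|}}\prod_{i=1}^d\prod_{j=0}^{\alpha_i-1}(x_i-z_i-j\eta).
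\]
Here $\nabla_\eta^\alpha$ is the mixed forward difference of step $\eta$. We use $r=s$ for $b$ and $f$, and $r=s+1$ for $\sigma$. A model costs $O(1)$ queries.

\begin{lemma}[Local models]\label{lem:model}
For every $q$,
\begin{enumerate}
\item[(a)] $\|\Mod_{z,\eta}g\|_{C^q}\lesssim1$;
\item[(b)] $\|\Mod_{z,\eta}g-\Mod_{z',\eta'}g\|_{C^q}\lesssim|z-z'|+|\eta-\eta'|$;
\item[(c)] $|\Mod_{z,\eta}g(x)-g(x)|\lesssim(|x-z|+\eta)^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coefficient $\eta^{-|\alpha|}\nabla_\eta^\alpha g(z)$ is an average of $\partial^\alpha g(z+\eta u)$ over bounded $u$. It is therefore bounded and Lipschitz in $(z,\eta)$. The functions $y^\alpha/(1+|y|^{2s+2})$ with $|\alpha|\le s$ have bounded derivatives of all orders. This gives (a) and (b).

In (c) we may assume $|x-z|\le1$, so the prefactor is $1+O(|x-z|^r)$. The sum is Newton's interpolation formula and reproduces polynomials of degree less than $r$. Subtract from $g$ its Taylor polynomial of degree $r-1$ at $z$. What remains is $O(|x-z|^r)$ at $x$, and its coefficients in the sum are $O(\eta^{r-|\alpha|})$.
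\end{proof}

\subsection{The pilot path}

At level $l\ge0$, set
\[
n=2^l,\qquad h=1/n,\qquad\delta=\delta_l=h^{(s+1)/2},\qquad t_k=kh .
\]
Draw $U_k$ uniformly from $[t_k,t_{k+1})$, independently for $0\le k<n$. Starting at $\hat X_0=0$, put $A_k=\Mod_{\hat X_{t_k},\delta}\,a$ and
\begin{align*}
\hat X_t&=\Phi^{A_k}_{t_k,t}(\hat X_{t_k}),\qquad t_k\le t<t_{k+1},\\
\hat X_{t_{k+1}}&=\Phi^{A_k}_{t_k,t_{k+1}}(\hat X_{t_k})+h\,(b-A_k^0)(\hat X_{U_k}).
\end{align*}
This defines an adapted process $\hat X=\hat X^l$ using $O(n)$ queries.

\begin{lemma}\label{lem:pilot}
$\sup_{t\le1}\|\hat X_t-X_t\|_p\lesssim\delta$.
\end{lemma}

\begin{proof}
Let $Y_{t_k}=\hat X_{t_k}$ for all $k$, and let $Y$ solve $\diff Y=A_k(Y)\,\diff\bar W$ on $[t_k,t_{k+1})$. On that interval put $\phi_t=(b-A_k^0)(Y_t)$ and $\psi_t=(\sigma-A_k^1)(Y_t)$. We have $\|Y_t-Y_{t_k}\|_p\lesssim\sqrt h$. Lemmas \ref{lem:IT} and \ref{lem:model} then give, also conditionally on the $U$'s,
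\[
\|\hat X_t-Y_t\|_p\lesssim h^{(\kappa+1)/2},\qquad\|\phi_t\|_p\lesssim h^{s/2},\qquad\|\psi_t\|_p\lesssim\delta .
\]
For $t\in[t_j,t_{j+1})$, and for $t=1$ with $j=n$, we can write $Y_t=\int_0^ta(Y)\,\diff\bar W+B_t$ with
\[
B_t=\sum_{k<j}(\xi_k+\xi_k')-\int_{t_j}^t\phi_u\,\diff u-\int_0^t\psi_u\,\diff W_u,\qquad\xi_k=h\phi_{U_k}-\int_{t_k}^{t_{k+1}}\phi_u\,\diff u .
\]
Here $\xi_k'$ collects the It\^o--Taylor errors, so $\|\xi'_k\|_p\lesssim h^{(\kappa+1)/2}\le h\delta$.

The path of $\phi$ on $[t_k,t_{k+1})$ is determined by $W,U_0,\dots,U_{k-1}$. Hence the $\xi_k$ are martingale differences given $W$. Both $\xi_k$ and $\int_{t_k}^{t_{k+1}}|\phi|$ have norm $\lesssim h^{1+s/2}=\delta/\sqrt n$. By \eqref{eq:bdg} and \eqref{eq:mart}, $\|B^*\|_p\lesssim\delta$. Now apply Lemma \ref{lem:stab} to $Y-X$.
\end{proof}

\subsection{A surrogate equation and its sparse version}

Put $J=(s+1)l$ and $\tau_j=2^{-j}$, so that $\tau_l=h$ and $\tau_J=\delta^2$. Let $I_j(t)$ be the half-open dyadic interval of length $\tau_j$ containing $t$, and let $[t]_j$ be its left endpoint. Define
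\[
P_j(t,\cdot)=\Mod_{\hat X^l_{[t]_j},\delta}\,a\quad(l\le j\le J),\qquad Q_l=P_J,\qquad f_l=\Mod_{\hat X^l_1,\delta}\,f .
\]
By Lemma \ref{lem:pilot}, the centre of $P_j(t)$ is within $O(\sqrt{\tau_j})$ of $X_t$ in $L^p$. Thus
\begin{equation}\label{eq:res}
\|(P_j-a)^0(t,X_t)\|_p\lesssim\tau_j^{s/2},\qquad\|(P_j-a)^1(t,X_t)\|_p\lesssim\tau_j^{(s+1)/2}.
\end{equation}
Let $V_l$ be the expectation of $f_l$ at the time-one solution of the equation with field $Q_l$. Lemmas \ref{lem:stab} and \ref{lem:model} and \eqref{eq:res} show that $|V_l-\mu|\lesssim\delta^s$. Put $V_{-1}=0$.

To estimate $V_l-V_{l-1}$, run the pilots of levels $l$ and $l-1$ with the same $W$ and independent $U$'s. For $l<j\le J$ let $D_j=P_j-P_{j-1}$. Let $\tilde D_j=D_j$, except that $\tilde D_J=Q_{l-1}-P_{J-1}$. For a signed measure $\nu$ on $[0,1)$, set $\nu_j(t)=\nu(I_j(t))/\tau_j$ and
\begin{align*}
A^\nu&=P_l+\sum_j\nu_jD_j=Q_l+\sum_j(\nu_j-1)D_j,\\
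\tilde A^\nu&=P_l+\sum_j\nu_j\tilde D_j=Q_{l-1}+\sum_j(\nu_j-1)\tilde D_j .
\end{align*}
Sums over $j$ always run over $l<j\le J$. Let $X^\nu$ and $\tilde X^\nu$ solve the equations with these fields, and define
\[
H_l(\nu)=f_l(X^\nu_1)-f_{l-1}(\tilde X^\nu_1).
\]
For $l=0$ the second term is omitted. The variable $H_l(\nu)$ is uniformly bounded. It depends on $\nu$ only through the masses of the $2^J$ finest intervals. For Lebesgue measure $\lambda$,
\begin{equation}\label{eq:tel}
\bE[H_l(\lambda)]=V_l-V_{l-1}.
\end{equation}

We evaluate $H_l$ only at sparse measures. A \emph{sweep} puts mass $h$ at one independent uniform point in each $[t_k,t_{k+1})$. An \emph{$M$-design} is the average of $M$ independent sweeps, drawn independently of $W$ and the pilots. A design has mean $\lambda$. At most $nMJ$ intervals of generations $l+1,\dots,J$ carry mass, and $D_j$ is needed only on those intervals.

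For $i\ge0$ and a design $\nu$, partition $[0,1]$ by the endpoints of those intervals together with the grid of mesh $2^{-(l+i)}$. On each piece, $A^\nu$ and $\tilde A^\nu$ are autonomous and are known at the left endpoint. Let $H_{l,i}(\nu)$ be obtained from $H_l(\nu)$ by solving both equations with one It\^o--Taylor step per piece. It too is uniformly bounded.

\subsection{Removing the sampling bias}

For a function $H$ of a probability measure, define the jackknife
\[
\Jack[H](\nu^1,\dots,\nu^K)=\frac1{K!}\sum_{\emptyset\ne S\subseteq\{1,\dots,K\}}(-1)^{K-|S|}|S|^K\,H\Big(\frac1{|S|}\sum_{q\in S}\nu^q\Big).
\]
Suppose $\Pi$ is a polynomial of degree at most $K$ in the masses. Since the total mass is one, $\Pi$ is the diagonal of a symmetric $K$-linear form. The polarization identity says that $\Jack[\Pi]$ equals this form. Consequently,
\begin{equation}\label{eq:polar}
\Jack[\Pi]\text{ is affine in each argument, and }\ \Jack[\Pi](\lambda,\dots,\lambda)=\Pi(\lambda).
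\end{equation}

We can now define the estimator. Let $\Delta_{l,0}=\Jack[H_{l,0}](\nu^1,\dots,\nu^K)$ for independent sweeps $\nu^q$. For $i\ge1$, take $2K$ independent $2^{i-1}$-designs $\nu^{q,0},\nu^{q,1}$, put $\nu^q=(\nu^{q,0}+\nu^{q,1})/2$, and let
\[
\Delta_{l,i}=\Jack[H_{l,i}](\nu^1,\dots,\nu^K)-2^{-K}\sum_{v\in\{0,1\}^K}\Jack[H_{l,i-1}](\nu^{1,v_1},\dots,\nu^{K,v_K}).
\]
All terms in one $\Delta_{l,i}$ share the same Brownian path and pilots. Finally, with independent summands, set
\[
\Delta_k=\sum_{l+i=k}\Delta_{l,i}.
\]

\subsection{Variance and cost}

Fix $l$ and $i$, and put $R=2^{l+i}$ and $\Gamma=R^{1/8}$. The following localization is used only in the analysis.

Each $D_j(t)$ or $\tilde D_j(t)$ is a difference of two local models. Let $\zeta$ be the first $t<1$ at which, for some $j$, the two centres are more than $\Gamma\sqrt{\tau_j}$ apart. Put $\zeta=1$ if there is no such time. This stopping time does not depend on the designs. There are $O(2^J)=O(R^{s+1})$ pairs of centres, and each distance is $\lesssim\sqrt{\tau_j}$ in every $L^p$. Markov's inequality with large $p$ gives
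\begin{equation}\label{eq:bad}
\bP[\zeta<1]\lesssim R^{-\beta-2}.
\end{equation}

For a signed measure $\omega$, define
\[
\rho_j(\omega)=\Big(\sum_{|I|=\tau_j}\omega(I)^2\Big)^{1/2}=\sqrt{\tau_j}\,\|\omega_j\|_{L^2[0,1]},\qquad\Lambda_\omega(t)=\Gamma\sum_j\sqrt{\tau_j}\,|\omega_j(t)|.
\]
Let $r(\omega)=\|\Lambda_\omega\|_{L^2[0,1]}$, so that $r(\omega)\le\Gamma\sum_j\rho_j(\omega)$. By Lemma \ref{lem:model}, for $t<\zeta$,
\begin{equation}\label{eq:field}
\|A^\lambda(t)\|_{C^q}\lesssim1,\qquad\|A^{\lambda+\omega}(t)-A^\lambda(t)\|_{C^q}\lesssim\Lambda_\omega(t).
\end{equation}
The same bounds hold for $\tilde A$, because the two spacings in $\tilde D_J$ differ by $O(\delta)=O(\sqrt{\tau_J})$.

Let $\nu$ be an $M$-design. Then $\nu(I)\le h$ for each interval considered. Moreover, the vector $((\nu-\lambda)(I))_{|I|=\tau_j}$ is a sum of $nM$ independent centred vectors of length at most $2/(nM)$. Hence, using \eqref{eq:mart} for the last bound,
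\begin{equation}\label{eq:design}
\rho_j(\nu)\le\sqrt h,\qquad\rho_j(\nu-\lambda)\le2\sqrt h,\qquad\|\rho_j(\nu-\lambda)\|_p\lesssim(nM)^{-1/2}.
\end{equation}

The next lemma says that $H_l$ is very nearly a polynomial in the design.

\begin{lemma}\label{lem:poly}
There is a polynomial $\Pi$ of degree at most $K$, whose square-integrable coefficients are determined by $W$ and the pilots, with $\Pi(\lambda)=H_l(\lambda)$ on $\{\zeta=1\}$ and the following property. If $\nu$ is an $M$-design with $M\ge2^{i-1}$, and $i'\in\{i-1,i\}$ is nonnegative, then
\[
\big\|(H_l(\nu)-\Pi(\nu))\Indc_{\{\zeta=1\}}\big\|_2+\big\|(H_{l,i'}(\nu)-H_l(\nu))\Indc_{\{\zeta=1\}}\big\|_2\lesssim R^{-\beta/2-1}.
\]
\end{lemma}

\begin{proof}
First condition on $\nu$ and write $r=r(\nu-\lambda)$.

\emph{Polynomial approximation.} Multiply both fields by $\Indc_{\{t<\zeta\}}$ and call the resulting functional $H^\circ$. It is bounded and equals $H_l$ on $\{\zeta=1\}$. The fields are adapted and affine in the finite vector of masses. Their state derivatives of every order have deterministic bounds, locally uniformly in that vector. The solutions are therefore smooth functions of the masses in every $L^p$, and their derivatives solve the formally differentiated equations \citep[Section 2.8]{Krylov}. Let $\Pi$ be the Taylor polynomial of $H^\circ$ of degree $K$ at $\lambda$.

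Take $\omega$ with $r(\omega)=1$, and let $Y^{(q)}$ be the $q$th derivative in $z$ of either solution at $\lambda+z\omega$, where $|z|\le1$. By \eqref{eq:field}, $Y^{(q)}$ solves a linear equation with coefficient $\lesssim1+\Lambda_\omega$. Its forcing term is bounded by $1+\Lambda_\omega$ times a polynomial in $|Y^{(1)}|,\dots,|Y^{(q-1)}|$. Induction using Lemma \ref{lem:stab} and \eqref{eq:bdg} gives $\|(Y^{(q)})^*\|_p\lesssim1$ for all $p$ and $q\ge1$. Lemma \ref{lem:model}(a) then yields $\|\partial_z^qH^\circ(\lambda+z\omega)\|_2\lesssim1$.

For $r\le1$, Taylor's theorem now gives
\[
\|H^\circ(\nu)-\Pi(\nu)\|_2\lesssim r^{K+1}.
\]
This also holds for $r>1$, since $H^\circ$ is bounded and then $\|\Pi(\nu)\|_2\lesssim r^K$.

\emph{Time stepping.} Suppose $r\le1$. Set the fields to zero on the pieces of the partition that start at or after $\zeta$. This changes nothing on $\{\zeta=1\}$. The function $\Lambda=1+\Lambda_{\nu-\lambda}$ is constant on each piece. Since the fields are also constant in time there, they satisfy the hypothesis of Lemma \ref{lem:IT} with this $\Lambda$. A piece of length $u$ has $\Lambda^2u\lesssim R^{-1}+r^2$, and the sum of $\Lambda^2u$ over all pieces is $O(1)$. The norms of the local errors therefore add up to $\lesssim(R^{-1}+r^2)^{(\kappa-1)/2}$.

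Consider the process that follows the exact equation within each piece and jumps to the numerical value at its end. Apply Lemma \ref{lem:stab} to its difference from the exact solution, with $B$ the sum of the jumps. This gives
\[
\|(H_{l,i'}(\nu)-H_l(\nu))\Indc_{\{\zeta=1\}}\|_2\lesssim(R^{-1/2}+r)^{K+1}.
\]
For $r>1$ this follows from boundedness.

Finally, average over $\nu$. By \eqref{eq:design}, $\|r\|_p\lesssim\Gamma JR^{-1/2}\lesssim R^{-1/4}$, and $(K+1)/4=\beta/2+1$.
\end{proof}

The next lemma is where the two uses of smoothness combine.

\begin{lemma}\label{lem:small}
Let $i=0$. For every design $\nu$, $\|H_l(\nu)\Indc_{\{\zeta=1\}}\|_2\lesssim\delta^s$.
\end{lemma}

\begin{proof}
We may assume $l\ge1$. Now $R=n$, so \eqref{eq:design} gives $r(\nu-\lambda)\le2\Gamma J\sqrt h\lesssim1$ surely. Lemma \ref{lem:stab} thus applies up to time $\zeta$, conditionally on $\nu$, with a uniform constant.

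\emph{The sparse solution stays within $\delta$ of $X$.} Take $p=2s+2$. The residual of $A^\nu$ along $X$ is
\[
B_t=\int_0^t(Q_l-a)(u,X_u)\,\diff\bar W_u+\sum_j\int_0^t(\nu_j(u)-1)D_j(u,X_u)\,\diff\bar W_u .
\]
The bounds \eqref{eq:res} also hold with $D_j$ in place of $P_j-a$. The supremum of the first integral has norm $\lesssim\delta^s\le\delta$. By \eqref{eq:bdg} and \eqref{eq:design}, the diffusion part of the sum contributes at most a constant times
\[
\sum_j\|\nu_j-1\|_{L^2[0,1]}\,\tau_j^{(s+1)/2}=\sum_j\rho_j(\nu-\lambda)\,\tau_j^{s/2}\lesssim\delta .
\]
Split the drift part of the sum into its increments over the intervals $[t_k,t_{k+1})$. Given $W$ and the pilots, these are independent and centred. Since $\int_{t_k}^{t_{k+1}}\nu_j=h$, the integral of the absolute value over one interval has norm $\lesssim h\sum_j\tau_j^{s/2}\lesssim\delta/\sqrt n$. By \eqref{eq:mart}, the drift part also contributes $O(\delta)$.

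So $\|B^*\|_p\lesssim\delta$. By Lemma \ref{lem:stab}, the variable
\[
E(\nu)=\delta+\bE\Big[\sup_{t\le\zeta}|X^\nu_t-X_t|^p\ \Big|\ \nu\Big]^{1/p}
\]
satisfies $\|E(\nu)\|_p\lesssim\delta$.

\emph{The two levels differ by $\delta^s$.} We have $A^\nu-\tilde A^\nu=\nu_J(Q_l-Q_{l-1})$. Both $Q_l(t)$ and $Q_{l-1}(t)$ are local models of $a$ with spacing $O(\delta)$, centred within $O(\delta)$ of $X_t$ in $L^p$. Evaluate their difference at $X^\nu_t$ for $t<\zeta$. By Lemma \ref{lem:model}(c), its conditional $L^2$ norm given $\nu$ is $\lesssim E(\nu)^s$ for the drift and $\lesssim E(\nu)^{s+1}$ for the diffusion coefficient.

Moreover, $\int_0^1\nu_J=1$ and $\|\nu_J\|_{L^2[0,1]}=\rho_J(\nu)/\delta\le1/\delta$. Lemma \ref{lem:stab} and \eqref{eq:bdg} give
\[
\Big\|\sup_{t\le\zeta}|X^\nu_t-\tilde X^\nu_t|\Big\|_2\lesssim\big\|E(\nu)^s+\delta^{-1}E(\nu)^{s+1}\big\|_2\lesssim\delta^s .
\]
Finally,
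\[
|H_l(\nu)|\lesssim|(f_l-f)(X_1^\nu)|+|(f_{l-1}-f)(X_1^\nu)|+|X_1^\nu-\tilde X_1^\nu| .
\]
On $\{\zeta=1\}$, the first two terms are also $O(\delta^s)$ in $L^2$ by Lemma \ref{lem:model}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hier}]
\emph{Second moments.} Each $\Delta_{l,i}$ is bounded and is a fixed linear combination of evaluations at designs. By \eqref{eq:bad}, the event $\{\zeta<1\}$ contributes $O(R^{-\beta/2-1})$ to its $L^2$ norm. For $i\ge1$, replacing both $H_{l,i}$ and $H_{l,i-1}$ by $\Pi$ makes $\Delta_{l,i}$ vanish, by \eqref{eq:polar}. Lemma \ref{lem:poly} therefore gives
\[
\|\Delta_{l,i}\|_2\lesssim2^{-(\beta/2+1)(l+i)}\qquad(i\ge1).
\]
Lemmas \ref{lem:poly} and \ref{lem:small} give $\|\Delta_{l,0}\|_2\lesssim\delta_l^s=2^{-\beta l/2}$. Summing over $l+i=k$ yields $\|\Delta_k\|_2\lesssim2^{-\beta k/2}$.

\emph{Means.} Let $m_{l,i}$ be the expectation of $\Jack[H_{l,i}]$ at $K$ independent $2^i$-designs, and let $m_{l,-1}=0$. Then $\bE[\Delta_{l,i}]=m_{l,i}-m_{l,i-1}$. By \eqref{eq:polar}, the conditional mean of $\Jack[\Pi]$ given $W$ and the pilots is $\Pi(\lambda)$. Thus Lemma \ref{lem:poly}, \eqref{eq:tel} and \eqref{eq:bad} show that $m_{l,i}\to V_l-V_{l-1}$ as $i\to\infty$. The double series converges absolutely, and its sum is $\lim_lV_l=\mu$.

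\emph{Cost.} Let $l+i=k$. Draw the designs and the pilots' uniform variables first. They determine all the $O((k+1)2^k)$ times at which anything is needed. Sort these times and sample the iterated It\^o integrals of length at most $\kappa$ between consecutive ones. These vectors are independent rescalings of one fixed law. By Lemma \ref{lem:sample}, each can be drawn at a cost bounded in $L^{\beta+1}$.

Chen's concatenation formula now gives, in $O(1)$ passes, the integrals needed by both pilots and by all the partitions. Each It\^o--Taylor step involves a sum of $O(k+1)$ local models. The cost of $\Delta_{l,i}$ is therefore $O((k+1)^22^k)$ in $L^{\beta+1}$. Summing over $l$ completes the proof.
\end{proof}

\subsection{Remarks on implementation}

\begin{itemize}
\item \emph{Required knowledge.} The algorithm needs $s$, but not $L$ or $\epsilon$, and it evaluates no derivatives of $b,\sigma,f$. If these functions have bounded derivatives of all orders, a large choice of $s$ makes any prescribed moment of the running time finite.
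\item \emph{Iterated integrals.} The appendix is needed only to count every operation. It can be skipped if only queries are counted, or if iterated integrals are treated as available random numbers.
\item \emph{Constants.} We have not optimized $K$ or $\kappa$. The number of jackknife terms is exponential in $K$, and the constants grow quickly with $s,d,m$. The theorem identifies an exponent and is not a practical recipe.
\end{itemize}

\section{Analysis of biased algorithms}\label{sec:biased}

In this section $d\ge4$, $m\ge3$, $L=1$, and only queries are counted. The algorithms may be biased and may depend on $\epsilon$. We write $T$ for the supremum of the completion time over $\calF_s(1)$.

\subsection{A family of hard instances}

Write the state as $(w,y)\in\bR^3\times\bR^D$, where $1\le D\le d-3$, and leave any further coordinates at zero. Let $w$ consist of the first three components of $W$, so that $\sigma$ is constant.

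Fix a smooth nonzero $\varphi\ge0$ supported in $(0,1)^3$, and let $\bar\varphi=\int\varphi$. For $\ell\in(0,1]$ and signs $\xi_c\in\{-1,1\}^D$, let
\[
\diff y_t=\ell^s\sum_{c\in\mathbb Z^3}\xi_c\,\varphi(w_t/\ell-c)\,\diff t .
\]
If $\varphi$ is scaled down enough, the drift belongs to $\mathcal B^s(1)$ for all $\ell$ and $\xi$. Put $S=y_1/\ell^s$.

For $\theta\in[-\frac12,\frac12]^D$, let $\bP_\theta$ make all signs independent, with $\bE_\theta[\xi_c]=\theta$. A query reveals at most one $\xi_c$. So, under $\bP_\theta$, an algorithm making at most $n$ queries to $b$ is a function of its own randomness and of $n$ independent copies of $\xi_0$.

\begin{lemma}\label{lem:hard}
\begin{enumerate}
\item[(a)] There is a constant $c_0\ge1$ with $\bE_\theta|S-\bar\varphi\theta|^2\le c_0^2\ell^2$ for all $\theta$ and $\ell$. The expectation is over $\xi$ and $W$.
\item[(b)] Let $\theta$ be uniform on $[-\frac12,\frac12]^D$. If $\hat S$ is computed from at most $n\ge1$ queries to $b$ and independent randomness, then $\bP[|\hat S-\bar\varphi\theta|\le u]\lesssim(u\sqrt n)^D$.
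\end{enumerate}
\end{lemma}

\begin{proof}
Let $O_c=\int_0^1\varphi(w_t/\ell-c)\,\diff t$. Then
\[
S-\bar\varphi\theta=\sum_c(\xi_c-\theta)O_c+\theta\Big(\sum_cO_c-\bar\varphi\Big).
\]
The first term has second moment at most
\[
D\,\bE\sum_cO_c^2\lesssim\int_0^1\!\!\int_0^1\bP[|w_t-w_u|\le2\ell]\,\diff t\,\diff u\lesssim\int_0^1\min\{1,\ell^3v^{-3/2}\}\,\diff v\lesssim\ell^2 .
\]
For the second term, let $g$ be a smooth periodic solution of $\frac12\sum_i\partial_i^2g=\sum_c\varphi(\cdot-c)-\bar\varphi$. It\^o's formula gives
\[
\sum_cO_c-\bar\varphi=\ell^2\big(g(w_1/\ell)-g(0)\big)-\ell\int_0^1\nabla g(w_t/\ell)\cdot\diff w_t,
\]
which is $O(\ell)$ in $L^2$. This proves (a).

For (b), fix the algorithm's randomness, and let $x$ range over the $n\times D$ arrays of signs. For each $x$, the event restricts $\theta$ to a set of volume $O(u^D)$. Its probability is thus $\lesssim u^D\sum_x\sup_\theta\bP_\theta(x)$. By Stirling's formula, the sum is at most
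\[
\Big(\sum_{j=0}^n\binom nj\max_{0\le p\le1}p^j(1-p)^{n-j}\Big)^D\lesssim\Big(2+\sum_{j=1}^{n-1}\sqrt{\frac n{j(n-j)}}\Big)^D\lesssim n^{D/2}.\qedhere
\]
\end{proof}

\subsection{Averages of independent copies}

\begin{theorem}\label{thm:lower}
Let $d\ge4$, $m\ge3$ and $A>0$. There are $c,\epsilon_0>0$ such that the following holds for $\epsilon<\epsilon_0$. If the average of $N\le\epsilon^{-A}$ independent copies of an algorithm, one on each processor, has MSE at most $\epsilon^2$ throughout $\calF_s(1)$, then
\[
T\ge\frac{c\,\epsilon^{-2/\beta}}{\log(1/\epsilon)} .
\]
\end{theorem}

\begin{proof}
Take $D=1$ and choose $\ell$ with $\ell^\beta=10\epsilon$. Put
\[
\omega=\frac1{4c_0\ell},\qquad f(w,y)=\ell^\beta\cos(\omega y/\ell^s).
\]
Since $\omega/\ell^s\le\ell^{-(s+1)}$, we have $f\in\mathcal B^s(1)$. Let $k=\lceil\log(N+121)\rceil$, and let $\theta_j=j\pi/(\omega\bar\varphi)$ for $0\le j\le k$. For small $\epsilon$, these points lie in $[0,\frac12]$. Lemma \ref{lem:hard}(a) gives
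\[
(-1)^j\,\bE_{\theta_j}[\mu]\ge\ell^\beta(1-\omega c_0\ell)=7.5\,\epsilon .
\]

Let $Z$ and $C$ be the output and cost of one copy. On each of these instances, $|\bE Z-\mu|\le\epsilon$, $|\bE Z|\le11\epsilon$ and $\mathrm{Var}(Z)\le N\epsilon^2$. We may assume $T<\infty$. Put $n=\lfloor100T\rfloor+1$ and $p=\bP[C>n]$. Markov's inequality gives $1-(1-p)^N\le1/100$, so $Np\le1/50$. The variable $Z'=Z\Indc_{\{C\le n\}}$ can be computed with at most $n$ queries, and
\[
|\bE Z-\bE Z'|\le|\bE Z|\,p+\sqrt{p\,\mathrm{Var}(Z)}\le\epsilon,\qquad\bE[(Z')^2]\le(N+121)\epsilon^2 .
\]
Hence $F(\theta)=\bE_\theta[Z']$ satisfies $(-1)^jF(\theta_j)\ge5\epsilon$. Taking a $k$th finite difference gives
\begin{equation}\label{eq:diff}
5\epsilon\,2^k\le\theta_1^k\max_{0\le\theta\le1/2}|F^{(k)}(\theta)| .
\end{equation}

On the other hand, view $Z'$ as a randomized function of independent signs $x_1,\dots,x_n$ with mean $\theta$. The scores $u_i=x_i/(1+\theta x_i)$ are independent and centred, with variance $1/(1-\theta^2)\le2$. Differentiating the likelihood gives
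\[
F^{(k)}(\theta)=k!\sum_{|I|=k}\bE_\theta\Big[Z'\prod_{i\in I}u_i\Big].
\]
The products are orthogonal, so Cauchy--Schwarz yields
\[
|F^{(k)}(\theta)|\le\epsilon\sqrt{N+121}\;k!\,\sqrt{\tbinom nk2^k}\le\epsilon\,(2ekn)^{k/2}.
\]
Together with \eqref{eq:diff}, this gives $n\gtrsim1/(k\theta_1^2)\gtrsim\ell^{-2}/k$, which proves the claim.
\end{proof}

In particular, $\beta$ is the critical moment of the running time in these dimensions. Theorem \ref{thm:main} bounds every moment of order $p<\beta$. For $p>\beta$, no unbiased estimator has both its variance and $\bE[C^p]$ bounded on $\calF_s(1)$, since its completion time would then be $O(\epsilon^{-2/p})$.

\subsection{Arbitrary processors and aggregation}

Now let $N$ processors share a random seed and run possibly different adaptive programs. Each sees only the answers to its own queries. The final estimate may be any function of the seed and of all queries and answers.

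\begin{theorem}\label{thm:any}
Let $d\ge4$ and $m\ge3$. If such a procedure has MSE at most $\epsilon^2$ throughout $\calF_s(1)$ and $\epsilon$ is small enough, then
\[
T+1\ \gtrsim\ \epsilon^{-\frac2\beta\cdot\frac{d-3}{d-1}}\;N^{-\frac2{d-1}} .
\]
\end{theorem}

For fixed $A$ and $N\le\epsilon^{-A}$, the resulting exponent tends to $2/\beta$ as $d\to\infty$.

\begin{proof}
Take $D=d-3$ and let $\theta$ be uniform on $[-\frac12,\frac12]^D$. Fix a smooth $\psi:\bR^D\to[0,1]$ that equals one on the unit ball and vanishes outside the open ball of radius two. Consider the payoffs $f_0=0$ and
\[
f_\pm(w,y)=\pm c_1\ell^\beta\,\psi\Big(\frac{y/\ell^s-\bar\varphi\theta}{10c_0\ell}\Big).
\]
They lie in $\mathcal B^s(1)$ if $c_1$ is a small constant. Choose $\ell$ with $c_1\ell^\beta=10\epsilon$. By Lemma \ref{lem:hard}(a), $\bP[|S-\bar\varphi\theta|>10c_0\ell]\le1/100$. So, with probability at least $0.98$ over $(\theta,\xi)$, the targets satisfy $\mu_+\ge5\epsilon$ and $\mu_-\le-5\epsilon$.

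Run the procedure on $f_0$, and put $n=\lfloor100T\rfloor+1$. With probability at least $0.99$, no processor makes more than $n$ queries. By Lemma \ref{lem:hard}(b), the probability that one of the first $n$ queries of some processor meets the support of $f_\pm$ is $\lesssim Nn(\ell\sqrt n)^D$.

Suppose this probability is at most $0.01$. Then, with probability at least $0.96$, the procedure returns the same value for $f_+$ and $f_-$ while the two targets are at least $10\epsilon$ apart. On this event, its two squared errors sum to at least $50\epsilon^2$. This contradicts the MSE bound. Therefore $Nn(\ell\sqrt n)^D\gtrsim1$, and solving for $n$ proves the theorem.
\end{proof}

\subsection{Conventional schemes}

A \emph{plug-in scheme} computes a random state $\hat X$ from queries to $b$ and $\sigma$ alone, and returns $f(\hat X)$. Euler, Milstein, It\^o--Taylor and Runge--Kutta schemes have this form, as do their drift-randomized versions.

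\begin{prop}\label{prop:plug}
Let $d\ge4$ and $m\ge3$. Every plug-in scheme with at most $n\ge1$ queries satisfies
\[
\sup_{\calF_s(1)}|\bE[f(\hat X)]-\mu|\gtrsim n^{-(s+1)} .
\]
\end{prop}

\begin{proof}
Take $D=1$ and $\theta$ uniform. Let $f(w,y)=g(y-\ell^s\bar\varphi\theta)$, where $g(u)=c_2u^2/(1+u^2)$ and $c_2$ is small enough that $f\in\mathcal B^s(1)$. Average over $(\theta,\xi)$. By Lemma \ref{lem:hard}(a), the mean of $\mu$ is $\lesssim\ell^{2s+2}$. By Lemma \ref{lem:hard}(b), with $u$ a small multiple of $n^{-1/2}$, the mean of $f(\hat X)$ is $\gtrsim\ell^{2s}/n$. Choose $\ell^2$ to be a sufficiently small multiple of $1/n$.
\end{proof}

A plug-in scheme with bias at most $\epsilon$ on the class thus needs $n\gtrsim\epsilon^{-1/(s+1)}$ queries for one path. The same applies to the finest level of a multilevel estimator built from such schemes, since that level determines the bias. For $s\ge3$, Theorem \ref{thm:main} is faster by a power of $\epsilon$. Extrapolation methods use signed weights and fall outside Proposition \ref{prop:plug}, but averages of their independent copies are covered by Theorem \ref{thm:lower}.

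\section{Discussion}\label{sec:disc}

On $\calF_s$ with $d\ge4$ and $m\ge3$, the best completion time for averages of polynomially many independent copies is $\epsilon^{-2/(s(s+1))}$ up to logarithmic factors. An unbiased estimator attains it at the canonical total cost. The advantage of biased estimators for a fixed hierarchy therefore disappears, at the level of exponents, once the hierarchy can be chosen.

We have not determined the exact logarithmic factor or the optimal exponent when $d\le3$ or $m\le2$. Unbounded coefficients and processors that communicate during the run are also outside our results. The main practical question is how much of the quadratic gain can be obtained with moderate constants, for example by a scheme that uses only Brownian increments.

\appendix
\section{Sampling iterated integrals}

The following auxiliary lemma is used only in the operation count. Its proof combines cubature with recombination \citep{LL} and rejection sampling from approximations to a density \citep{Dev}. Notation in this appendix is local.

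\begin{lemma}\label{lem:sample}
For fixed $m,\kappa,q$, the iterated It\^o integrals of $(t,W)$ over $[0,1]$ of length at most $\kappa$ can be jointly and exactly sampled, in the model of Section \ref{sec:model}, at a cost with finite $q$th moment.
\end{lemma}

\begin{proof}
\emph{A smooth density.} In the free nilpotent Lie algebra of step $\kappa$ on $e_0,\dots,e_m$, let $\mathfrak n\cong\bR^Q$ be the ideal generated by $e_1,\dots,e_m$. It has codimension one. Let $g_t$ be the truncated Stratonovich signature of $(t,W)$, and put $S_t=\log(e^{-te_0}g_t)\in\mathfrak n$. The required integrals are polynomials in $S_1$.

Use a basis of brackets, giving weight two to $e_0$ and weight one to the other generators. By Chen's formula and scaling, $S$ is Markov, and its transition over time $u^2$ is
\[
x\mapsto\Psi_u(x,z)=\log\big(e^{-u^2e_0}e^xe^{u^2e_0}e^{u\cdot z}\big),\qquad z\sim S_1 .
\]
Here $u\cdot z$ multiplies each coordinate of weight $w$ by $u^w$. The map $\Psi$ is polynomial, has degree at most $\kappa$ in $x$, and has a polynomial inverse in $x$. Its coordinates are weighted-homogeneous in $(x,u)$, and each factor of $z$ carries at least one factor of $u$.

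The process $S$ solves an autonomous Stratonovich equation. Its drift is $x\mapsto[x,e_0]$, and its diffusion fields are the left-invariant fields of $e_1,\dots,e_m$. Taking brackets produces the left-invariant fields of all of $\mathfrak n$, so the parabolic H\"ormander condition holds. The fields are polynomial, and the solution, the derivatives of the flow and the inverse Jacobian have suprema with all moments. Under these hypotheses, the inverse Malliavin matrix of $S_1$ has all moments \citep[Assumption 4.2, Lemma 4.7 and Theorem 4.8]{Hairer}. Since $S_1$ lies in a finite sum of Wiener chaoses, its density $p$ is a Schwartz function \citep[Proposition 2.1.5]{Nualart}.

\emph{Computing the density.} We claim that there is a constant $c=c(m,\kappa)$ with the following property. For every fixed $r$ and all integers $R\ge2$, one can compute $p(x)$ to within $O(R^{-r})$ in $O(R^c)$ operations, uniformly in $x$. Only the implied constants depend on $r$.

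Fix a large integer $n$ and put $u=R^{-\kappa-2}$. By Carath\'eodory's theorem, there is a finitely supported $z$ with the same moments as $S_1$ up to degree $n$. Start from the point mass at zero and repeat the following steps $u^{-2}$ times.
\begin{enumerate}
\item Apply the transition $\Psi_u(\cdot,z)$ to the current atomic measure.
\item Delete the atoms outside the ball of radius $R$.
\item In each cube of a grid of mesh $u$, reduce the number of atoms to $O(1)$ by Carath\'eodory elimination. This keeps the weights nonnegative and preserves the moments up to degree $n$.
\end{enumerate}
There are $O((R/u)^Q)$ cubes, so the cost is $O(R^c)$ with $c$ independent of $n$.

The exact transition preserves the set of nonnegative polynomials of weighted degree at most $n$. Step 1 agrees with it on such polynomials, Step 2 can only lower their integrals, and Step 3 preserves them. Apply this to $|y|^{2j}$ with $j=\lfloor n/(4\kappa)\rfloor$. Each iteration then deletes mass $O(R^{-2j})$.

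Let $\mathcal K$ be a compactly supported, piecewise polynomial $C^{n+1}$ kernel with integral one and vanishing moments of orders $1,\dots,n$. Put $v(y)=R^Q\mathcal K(R(y-x))$. Then $\bE[v(S_1)]=p(x)+O(R^{-n-1})$. We approximate this expectation by integrating $v$ against the final atomic measure.

To bound the error, telescope using $v_t(y)=\bE[v(S_1)\mid S_t=y]$, which is $O(R^Q)$. For $|y|\lesssim R$, each differentiation of $v_t(y)$ in $y$, or of $v_t(\Psi_u(y,z))$ in $u$, costs at most a factor $O(R^{\kappa+1})$, up to polynomial factors in $z$. The Taylor coefficients in $u$ through order $n$ are polynomials in $z$ of degree at most $n$, so their means are reproduced exactly. Steps 1 and 3 thus each contribute $O(R^Q(R^{\kappa+1}u)^{n+1})$. The total error is
\[
O\big(R^{Q+2\kappa+4}(R^{-n-1}+R^{-2j})\big).
\]
Taking $n$ large proves the claim.

\emph{Rejection.} Let $\pi(x)=\prod_i\frac12(1+|x_i|)^{-2}$, which can be sampled by inversion, and choose $c'$ with $p\le c'\pi$. Draw $x\sim\pi$, and draw $V$ uniformly from $[0,c'\pi(x)]$. Approximate $p(x)$ for $R=2,4,8,\dots$ until the error bound decides whether $V<p(x)$, and accept $x$ if it is. The probability of being undecided at $R$ is
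\[
\lesssim\int\min\{\pi,R^{-r}\}\le R^{-r/3}\int\pi^{2/3}\lesssim R^{-r/3}.
\]
For $r>3cq$, the cost of one trial has a finite $q$th moment. The number of trials is geometric, and the cost of a trial is independent of the event that it is reached. Minkowski's inequality therefore bounds the $q$th moment of the total cost. The cubature, the kernel and the error bounds involve only finitely many constants, which are part of the program.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Alfonsi and Bally(2021)]{AB} Alfonsi, A. and V. Bally (2021). A generic construction for high order approximation schemes of semigroups using random grids. \emph{Numer. Math.} 148.
\bibitem[Andersson and Kohatsu-Higa(2017)]{AK} Andersson, P. and A. Kohatsu-Higa (2017). Unbiased simulation of stochastic differential equations using parametrix expansions. \emph{Bernoulli} 23.
\bibitem[Blanchet and Glynn(2015)]{BG} Blanchet, J. and P. W. Glynn (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Proc. Winter Simulation Conference}.
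\bibitem[Blanchet et~al.(2026)]{BJL} Blanchet, J., J. Jin, and H. Liu (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.
\bibitem[Blanchet and Zhang(2020)]{BZ} Blanchet, J. and F. Zhang (2020). Exact simulation for multivariate It\^o diffusions. \emph{Adv. Appl. Probab.} 52.
\bibitem[Devroye(1986)]{Dev} Devroye, L. (1986). \emph{Non-Uniform Random Variate Generation}. Springer.
\bibitem[Giles(2008)]{Giles} Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56.
\bibitem[Gubinelli(2004)]{Gub} Gubinelli, M. (2004). Controlling rough paths. \emph{J. Funct. Anal.} 216.
\bibitem[Hairer(2011)]{Hairer} Hairer, M. (2011). On Malliavin's proof of H\"ormander's theorem. \emph{Bull. Sci. Math.} 135. arXiv:1103.1998.
\bibitem[Haji-Ali et~al.(2016)]{HNT} Haji-Ali, A.-L., F. Nobile, and R. Tempone (2016). Multi-index Monte Carlo: when sparsity meets sampling. \emph{Numer. Math.} 132.
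\bibitem[Heinrich and Milla(2008)]{HM} Heinrich, S. and B. Milla (2008). The randomized complexity of initial value problems. \emph{J. Complexity} 24.
\bibitem[Henry-Labord\`ere et~al.(2017)]{HTT} Henry-Labord\`ere, P., X. Tan, and N. Touzi (2017). Unbiased simulation of stochastic differential equations. \emph{Ann. Appl. Probab.} 27.
\bibitem[Kloeden and Platen(1992)]{KP} Kloeden, P. E. and E. Platen (1992). \emph{Numerical Solution of Stochastic Differential Equations}. Springer.
\bibitem[Koltchinskii(2022)]{Kol} Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \emph{Ann. Statist.} 50.
\bibitem[Kruse and Wu(2019)]{KW} Kruse, R. and Y. Wu (2019). A randomized Milstein method for stochastic differential equations with non-differentiable drift coefficients. \emph{Discrete Contin. Dyn. Syst. B} 24.
\bibitem[Krylov(1980)]{Krylov} Krylov, N. V. (1980). \emph{Controlled Diffusion Processes}. Springer.
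\bibitem[Litterer and Lyons(2012)]{LL} Litterer, C. and T. Lyons (2012). High order recombination and an application to cubature on Wiener space. \emph{Ann. Appl. Probab.} 22.
\bibitem[Nualart(2006)]{Nualart} Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics} (2nd ed.). Springer.
\bibitem[Rhee and Glynn(2015)]{RG} Rhee, C.-H. and P. W. Glynn (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63.
\bibitem[Robins et~al.(2008)]{Robins} Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\bibitem[Schucany et~al.(1971)]{SGO} Schucany, W. R., H. L. Gray, and D. B. Owen (1971). On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.} 66.
\bibitem[Talay and Tubaro(1990)]{TT} Talay, D. and L. Tubaro (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stoch. Anal. Appl.} 8.
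\bibitem[Wang et~al.(2024)]{WBG} Wang, G., J. Blanchet, and P. W. Glynn (2024). When are unbiased Monte Carlo estimators more preferable than biased ones? arXiv:2404.01431.
\end{thebibliography}
\end{document}
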